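# Test Error, Shrinkage, and Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** This manuscript determines how the shrinkage parameter $\nu$ of gradient boosting affects its worst-case test error. Consider a well-specified logistic model with $m$ examples, at most $m$ weak learners, and a target of polylogarithmic $l^1$ norm. In the worst case, the best iterate has excess logistic risk $m^{-(2-\nu)/(8-2\nu)+o(1)}$ and excess classification error $m^{-(2-\nu)/(16-4\nu)+o(1)}$. The upper and lower bounds match for every $\nu\in(0,1]$, and the lower bounds hold for all iterates simultaneously. Every decrease in $\nu$ therefore gives a polynomial improvement in sample complexity, which no stopping rule can replace.

## 1. Introduction

Gradient boosting adds weak learners one at a time, choosing each coefficient by line search. Friedman (2001) proposed multiplying every coefficient by a fixed $\nu\in(0,1]$, and observed that this *shrinkage* improves test error. Telgarsky (2013a) gave an explanation for separable data: with regularized line searches, boosting attains a fraction
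$$\beta:=1-\nu/2$$
of the maximum margin. A factor of two in the margin, however, changes margin-based sample size bounds only by a constant, and noisy data may have no positive margin at all. The statistical value of shrinkage was left open.

This work shows that under noise, $\beta$ moves into the exponent. A step of length $\alpha$ along a weak learner with edge $g$ lowers the empirical risk by about $\beta\alpha g$. After steps of total length $S$, convexity bounds the excess empirical risk by about $gS$. The excess thus decays like $S^{-\beta}$, while estimation error grows like $S/\sqrt m$. Balancing the two gives $m^{-a/2}$, where
$$a:=\frac{\beta}{1+\beta}=\frac{2-\nu}{4-\nu}.$$
Each of these estimates looks wasteful. The main contribution is a family of problems on which the resulting rate is nevertheless exact, even for classification error.

In the following statement, $\mathcal P_m$ is the family of logistic models in Definition 2.1, and $\mathcal E_{\log}$ and $\mathcal E_{01}$ are excess logistic risk and excess classification error.

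**Theorem 1.1.** *Fix $\nu\in(0,1]$, and let $f_0,f_1,\dots$ be the iterates of boosting on $m$ examples with the logistic loss and shrinkage $\nu$, using either the optimal or the longest Wolfe step. Then*
$$\sup_{\mathcal P_m}\ \mathbb E\inf_t\mathcal E_{\log}(f_t)=m^{-a/2+o(1)},\qquad \sup_{\mathcal P_m}\ \mathbb E\inf_t\mathcal E_{01}(f_t)=m^{-a/4+o(1)}.$$

Some of the exponents are as follows. The last column is the standard guarantee for $l^1$-constrained risk minimization.

| | $\nu=1$ | $\nu=1/2$ | $\nu=1/10$ | $\nu\downarrow0$ | $l^1$ constraint |
|---|---|---|---|---|---|
| $\mathcal E_{\log}$ | $1/6$ | $3/14$ | $19/78$ | $1/4$ | $1/2$ |
| $\mathcal E_{01}$ | $1/12$ | $3/28$ | $19/156$ | $1/8$ | $1/4$ |

### 1.1 Outline

Section 2 gives the problem family and the algorithm. Section 3 presents the upper bound, and Section 4 presents the lower bound and the resulting separation between shrinkage levels. Section 5 lists limitations. Proofs appear in the appendices.

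### 1.2 Related Work

The closest statistical result is due to Zhang and Yu (2005, Theorem 3.2), who prove excess logistic risk $O(m^{-1/4})$ when steps are constrained to be at most $m^{-1/2}$. Telgarsky (2013b) allows unconstrained steps and more general targets, and obtains an exponent depending on the distribution. The upper bound here combines the telescoping argument of the former with the latter's use of noise to supply curvature. Trading norm growth against decrease of the objective goes back to DeVore and Temlyakov (1996), and was used for AdaBoost by Mukherjee, Rudin and Schapire (2011).

The closest lower bounds concern matching pursuit in Hilbert space (Livshitz and Temlyakov, 2003; Klusowski and Siegel, 2023). Klusowski and Siegel determine the exponent without shrinkage, and deduce that shrinkage improves the worst-case approximation error as a function of the number of rounds. There is no sample in that problem, and running longer compensates for a slow rate. From these constructions, the present one borrows the idea of keeping past weak learners just below the selection threshold.

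Boosting is often viewed as approximate $l^1$ regularization (Rosset, Zhu and Hastie, 2004), although the two are known to differ (Hastie et al., 2007; Vogt, 2018). Sharp statistical analyses exist for kernel boosting (Wei, Yang and Wainwright, 2017) and for particular high-dimensional models (Su, Li and Liu, 2026; arXiv:2612.10720). These works do not give a worst-case rate as a function of $\nu$.

## 2. Algorithms and Notation

Let $(x_i,y_i)_{i=1}^m$ be drawn i.i.d. from a distribution $P$ on $\mathcal X\times\{-1,+1\}$, and let $\mathcal H$ be a finite set of weak learners $h:\mathcal X\to[-1,+1]$. A weighting $\lambda$ defines $f_\lambda=\sum_h\lambda_hh$. Write $\sigma(z)=1/(1+e^{-z})$ and
$$\mathcal L(f)=\mathbb E\ln(1+e^{-yf(x)}).$$
Hats denote empirical versions.

### 2.1 The Family of Problems

**Definition 2.1.** The pair $(P,\mathcal H)$ is a *$(B,\chi)$-problem* if:

1. $p(x):=P(y=1\mid x)$ equals $\sigma(f^*(x))$ for some $f^*=f_{\lambda^*}$ with $\|\lambda^*\|_1\le B$;
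2. $\mathbb E[h^2p(1-p)]\ge\chi$ for every $h\in\mathcal H$.

Let $\mathcal P_m$ contain all $(\ln^2m,\,1/100)$-problems with $|\mathcal H|\le m$. ◊

The second condition asks each weak learner to meet some noise. For binary weak learners, it holds whenever the Bayes error is at least $2\chi$.

Set $\mathcal E_{\log}(f)=\mathcal L(f)-\mathcal L(f^*)$. Let $\mathcal E_{01}(f)$ be the error of $\operatorname{sign}f$ minus the Bayes error, with a fair coin used where $f=0$. As in Zhang (2004), Pinsker's inequality gives
$$\mathcal E_{01}(f)\le2\,\mathbb E|p-\sigma(f)|\le\sqrt{2\mathcal E_{\log}(f)}.\tag{2.1}$$

Noise supplies curvature, as follows.

**Lemma 2.2.** *Let $Q$ be a measure of mass at most 1 on $\mathcal X\times\{-1,+1\}$, with conditional probabilities $p$. Suppose $\int h^2p(1-p)\,dQ\ge\chi$ and $\int\ln(1+e^{-yf})\,dQ\le1$. Then $\int h^2\sigma'(f)\,dQ\ge2\chi\sigma'(2/\chi)$.*

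### 2.2 Algorithm

The *edge* of $h$ at $f$ is $e_h(f)=\widehat{\mathbb E}[yh(x)\sigma(-yf(x))]$, the negated derivative of $\widehat{\mathcal L}$ along $h$. Starting from $f_0=0$, round $t$ proceeds as follows.

1. Select $h\in\pm\mathcal H$ with the largest edge $g_t$ at $f_t$, breaking ties arbitrarily.
2. With $\phi(s):=\widehat{\mathcal L}(f_t+sh)$, choose a step $\alpha_t$.
3. Set $f_{t+1}=f_t+\alpha_th$.

Two steps from Telgarsky (2013a) are considered.

- **Optimal.** $\alpha_t=\nu\arg\min\phi$. This is Friedman's procedure.
- **Wolfe.** $\alpha_t$ is the largest $s$ with $\phi(s)\le\phi(0)-\beta g_ts$. This is the longest step allowed by the Wolfe conditions of that work.

The run ends if $g_t=0$ or the step does not exist. Under both rules, $f_{t+1}$ is unaffected by rescaling the selected $h$. Let $S_t=\sum_{s<t}\alpha_s$, and let $I_t=\{s\ge0:\phi(s)\le\phi(0)\}$.

**Lemma 2.3.** *If $0<c\le\phi''\le c'$ on $I_t$, then both steps exist and satisfy*
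$$\frac{\nu g_t}{c'}\le\alpha_t\le\frac{\nu g_t}{c},\qquad \phi(0)-\phi(\alpha_t)\ge\beta e^{-g_t/c}\alpha_tg_t.$$

## 3. The Upper Bound

### 3.1 Convergence of Empirical Risk

The next bound is deterministic. It also holds when the empirical measure is restricted to part of $\mathcal X$.

**Lemma 3.1.** *Suppose $\phi''\ge c$ on $I_s$ in every round $s<t$. Let $\|\bar\lambda\|_1\le B$ with $B\ge1$, and set $E_t=\widehat{\mathcal L}(f_t)-\widehat{\mathcal L}(f_{\bar\lambda})$. Then, with $C$ depending only on $c$,*
$$E_t\le C\Big(\frac B{B+S_t}\Big)^{\beta}\qquad\text{and}\qquad E_t\le C(Bg_t)^a.$$

### 3.2 Test Error

**Theorem 3.2.** *For each $\chi>0$ there is a constant $C$ with the following property. Let $\nu\in(0,1]$ and a $(B,\chi)$-problem with $B\ge1$ be given. Put $\delta=\sqrt{\ln(2m|\mathcal H|)/m}$, and suppose $B\delta\le1/C$. Let $T$ be the first $t$ with*
$$S_t\ge S^*:=B(B\delta)^{-1/(1+\beta)}\qquad\text{or}\qquad g_t\le\delta.$$
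*Then with probability at least $1-1/m$,*
$$\mathcal E_{\log}(f_T)\le C(B\delta)^a,\qquad \mathcal E_{01}(f_T)\le C(B\delta)^{a/2},\qquad T\le1+\frac{S^*}{4\nu\delta}.$$

The constant does not depend on $\nu$. Since $1/2-a\le\nu/6$, the choice $\nu=1/\ln m$ already gives $\mathcal E_{\log}=O(\sqrt{B\delta})$.

## 4. The Lower Bound

**Theorem 4.1.** *Fix $\nu\in(0,1]$ and $\epsilon\in(0,1/100]$. For all large $m$, there is a problem in $\mathcal P_m$, whose target uses four weak learners, on which the following holds with probability at least $1-1/m$. With either step and any tie-breaking,*
$$\mathcal E_{01}(f_t)\ge m^{-a/4-21\epsilon}\qquad\text{for all }t\ge0.$$

Theorems 3.2 and 4.1, together with (2.1), give Theorem 1.1. They also separate shrinkage levels on a common problem.

**Corollary 4.2.** *For any $0<\nu'<\nu\le1$, there are $c>0$ and problems in $\mathcal P_m$ on which the following holds with probability tending to 1. The excess classification error of every iterate with shrinkage $\nu$ is at least $m^c$ times that of the iterate $f_T$ with shrinkage $\nu'$.*

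### 4.1 The Instance

**Parameters.** Put
$$\rho=\min\{\epsilon,\nu\}/4,\qquad r=1-\rho.$$
Let $d>0$ be a sufficiently small constant depending on $\epsilon$ and $\nu$, and put
$$\tau=1-d,\qquad\theta=(1-\epsilon/2)d,\qquad W=\lceil4\ln(2/\epsilon)/d\rceil.$$
Note that $\tau^{-W}$ stays bounded as $d\downarrow0$. The quantities depending on $m$ are
$$\kappa=(\ln m)^{-1/4},\qquad Z=(\ln m)^{3/2},\qquad b=m^{-a/4},\qquad q_k=m^{-12\epsilon}\tau^{k-1}.$$
Let $K=O(\ln m)$ be the largest $k$ with $q_k\ge m^{-1/2+\epsilon}$. In all sums below, terms whose index is outside $\{1,\dots,K\}$ are omitted. Define $\Theta_k\in[0,1]$, $\bar\Lambda_k$ and $\omega_k$ by
$$\Theta_kq_k=\theta\sum_{i=k+1}^{k+W}q_i,\qquad 2(\beta+\Theta_k)\bar\Lambda_k=Z+2\theta\sum_{i=k-W}^{k-1}\bar\Lambda_i,\qquad \omega_k=\frac{m^\epsilon q_k^{a/2}}{\bar\Lambda_k}.\tag{4.1}$$

**Distribution.** Let $N_0\in[2K,4K)$ and $N\in(m/4,m/2]$ be powers of two. The domain is the following finite set, and labels follow $\sigma(f^*)$.

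| points | mass of each | $f^*$ |
|---|---|---|
| $N_0$ noise points | $1/(4N_0)$ | $0$ |
| start point $v_0$ | $m^{-\epsilon}$ | $1$ |
| ladder points $v_1,\dots,v_K$ | $q_k$ | $Z$ |
| probes $w_1,\dots,w_{K-2}$ | $m^{-20\epsilon}$ | $b$ |
| anchor $w_0$ | the remainder, $1/4-o(1)$ | $b$ |
| $N$ cells | $1/(2N)$ | $1$ |

**Weak learners.** All values not listed are zero. There are $2K$ pairs $(h_j,h'_j)$. On the noise points, $h_j=\xi_j$ and $h'_j=-\xi_j$, where the $\xi_j$ are distinct rows of a Hadamard matrix. Their other values are as follows.

- *Ladder pairs*, $1\le k\le K$. Here $h_k(v_k)=1+\Theta_k$ and $h'_k(v_k)=1-\nu+\Theta_k$. Both equal $-\theta$ on the ladder points $v_{k+1},\dots,v_{k+W}$. Additionally, $h_k(v_{k-1})=\kappa$ if $k\ge2$, and $h_k(w_k)=-\omega_k$ if $k\le K-2$.
- *Start pair.* $h_0(v_0)=1/Z$, and $h_0=-1$ on the ladder.
- *Target pair.* $h_\star(v_0)=\kappa/Z$, and $h_\star=\kappa$ on the ladder.
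- *Eraser pairs* $\tilde k$, for $1\le k\le K-2$. $h_{\tilde k}(w_k)=\omega_k/\kappa$.

The class $\mathcal H$ contains:

- $rh_j$ and $h'_j$ for every pair (note the factor $r$);
- an intercept $h_{\rm int}$, equal to 1 on the anchor and the probes;
- the $N$ rows of a Hadamard matrix on the cells, including the constant row $h_{\rm cell}$.

Thus
$$f^*=(Z/\kappa)(h_\star+h'_\star)+b\,h_{\rm int}+h_{\rm cell}.$$
These weak learners take values in $[-2,2]$. Halving them all changes no iterate $f_t$. For large $m$, it also gives a member of $\mathcal P_m$: the target has norm $O((\ln m)^{7/4})$, and each weak learner meets enough noise on the noise points, the anchor, or the cells. The analysis uses the unhalved values.

### 4.2 Discussion

The start pair first pushes every ladder point to margin $-Z$. Pair $k$ then repairs $v_k$, while damaging the next $W$ points.

Shrinkage enters through the alternation of $h_k$ and $h'_k$. They cancel on the noise points, so each step restores the partner's edge. Both are selected with edge about $q_k$, yet the risk falls by only about $\beta q_k$ per unit of length. Meanwhile, undoing a recent pair has an edge just below $q_k$, so it is never chosen. The coefficients consequently grow like $q_k^{-1/(1+\beta)}$, the fastest rate compatible with the proof of Lemma 3.1.

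The probes turn these large coefficients into classification mistakes, and the erasers prevent old probes from disturbing the ladder. Before the last probe can be repaired, the algorithm has irreversibly overfit the cells.

## 5. Discussion

The results give a worst-case account of two features of practice: smaller $\nu$ generalizes better, and the gains diminish once $\nu$ is small. They do not say that shrinkage helps on every problem, and the hard instance depends on $m$ and $\nu$.

Several questions remain. The lower bound uses real-valued weak learners, and it is open whether binary ones, or trees, admit the same exponent. It also uses a target norm growing polylogarithmically, which makes the ladder noiseless; a constant norm would need another argument. Lastly, the ladder relies on the linear growth of the logistic loss, so the exponent for AdaBoost may differ.

## A. Deferred Material from Section 2

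*Proof of Lemma 2.2.* The conditional risk at $x$ is at least $p(1-p)|f|$. By Markov's inequality, the set where $|f|>2/\chi$ contributes at most $\chi/2$ to $\int h^2p(1-p)\,dQ$. Since $p(1-p)\le1/4$, the integral of $h^2$ over the complement is at least $2\chi$. On that complement, $\sigma'(f)\ge\sigma'(2/\chi)$. ∎

*Proof of Lemma 2.3.* Write $g=g_t$. On $I_t$,
$$cs^2/2\le\phi(s)-\phi(0)+gs\le c's^2/2,$$
so $I_t$ is bounded and both steps exist. The Wolfe step satisfies $\phi(\alpha_t)-\phi(0)=-\beta g\alpha_t$, which gives both claims for it.

The minimizer $\alpha^*$ of $\phi$ satisfies $\int_0^{\alpha^*}\phi''=g$, so it lies in $[g/c',g/c]$. Since $|\sigma''|\le\sigma'$ and $|h|\le1$, it holds that $|\phi'''|\le\phi''$ (cf. Bach, 2010). Hence $\phi''$ varies by a factor of at most $e^{g/c}$ on $[0,\alpha^*]$, and
$$-\phi'(s)=\int_s^{\alpha^*}\phi''\ \ge\ e^{-g/c}g\,(1-s/\alpha^*).$$
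Integrating over $[0,\nu\alpha^*]$ finishes the proof. ∎

## B. Deferred Material from Section 3

*Proof of Lemma 3.1.* Assume $E_t>0$, so that $E_s>0$ for all $s\le t$. Convexity and Hölder's inequality give
$$E_s\le g_s(B+S_s).\tag{B.1}$$
By Lemma 2.3 and (B.1),
$$E_{s+1}\le E_s\Big(1-\frac{\beta(1-g_s/c)\alpha_s}{B+S_s}\Big).$$
Lemma 2.3 and $g_s\le1$ also give $\sum_{s<t}\alpha_sg_s\le2e^{1/c}\ln2$. Since $B\ge1$,
$$\ln\frac{E_0}{E_t}\ge\beta\sum_{s<t}\frac{\alpha_s}{B+S_s}-\frac1c\sum_{s<t}\alpha_sg_s\ge\beta\ln\frac{B+S_t}B-\frac{2e^{1/c}\ln 2}c.$$
As $E_0\le\ln2$, the first bound follows. Multiplying it by the $\beta$th power of (B.1) gives $E_t^{1+\beta}\le C(Bg_t)^\beta$, and hence the second. ∎

*Proof of Theorem 3.2.* The following standard bound follows from symmetrization, contraction and bounded differences (Ledoux and Talagrand, 1991; Bartlett and Mendelson, 2002). Let $F(x,y,z)$ be 1-Lipschitz in $z$ with $|F(x,y,0)|\le1$, and let $\varrho\ge1$. Then with probability at least $1-\eta$,
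$$\sup_{\|\lambda\|_1\le\varrho}\big|(\widehat{\mathbb E}-\mathbb E)F(x,y,f_\lambda(x))\big|\le C_0\,\varrho\sqrt{\ln(2|\mathcal H|/\eta)/m},$$
where $C_0$ is absolute.

Put $c=\chi\sigma'(2/\chi)$ and $\varrho=S^*+3/c$. Apply the bound to the loss and to each $h(x)^2\sigma'(z)$. With probability at least $1-1/m$, all these deviations are $O(\varrho\delta)=O((B\delta)^a)$. Since $a\ge1/3$, they are below $\min\{c,1/4\}$ when $C$ is large.

Consequently, any $f$ in this ball with $\widehat{\mathcal L}(f)\le\ln2$ has $\mathcal L(f)\le1$. By Lemma 2.2, it has $\widehat{\mathbb E}[h^2\sigma'(f)]\ge c$ for every $h$.

In a round $t<T$, it follows that $\phi''\ge c$ on $I_t\cap[0,3/c]$. If $3/c$ were in $I_t$, Taylor's theorem and $g_t\le1$ would give $\phi(3/c)>\phi(0)$, a contradiction. So $\phi''\ge c$ on all of $I_t$.

Lemma 2.3 and $\phi''\le1/4$ now give $4\nu\delta\le\alpha_t\le1/c$. This bounds $T$, and shows $S_T\le\varrho$.

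Take $\bar\lambda=\lambda^*$ in Lemma 3.1. Whichever stopping condition is met, one of its two bounds gives $E_T=O((B\delta)^a)$. Both $f_T$ and $f^*$ lie in the ball, so $\mathcal E_{\log}(f_T)\le E_T+O((B\delta)^a)$. The classification bound follows from (2.1). ∎

## C. Deferred Material from Section 4

Asymptotic notation refers to $m\to\infty$ with $\epsilon,\nu,d$ fixed, and is uniform over rounds and indices. The symbol $\widetilde O$ hides powers of $\ln m$.

The cells form the *cell block*, and all other points form the *main block*. Every weak learner is supported on one block. The rounds spent in either block therefore form a valid run of the algorithm on that block alone.

### C.1 The Sample

Let $\pi(x)$ and $\hat\pi(x)$ be the true and empirical masses of $x$, and let $\hat p(x)$ be its empirical frequency of positive labels. With probability at least $1-1/m$, the following hold.

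- Every point of the main block has $|\hat\pi/\pi-1|$ and $|\hat p-p|$ at most $\ln m/\sqrt{m\pi}$.
- All labels on the ladder are positive.
- No cell has more than $\ln m$ examples.
- There are $\Omega(m)$ cells containing exactly one example, with a negative label.
- There are $\Omega(m)$ cells containing exactly two examples, with opposite labels.

The first item follows from Bernstein's inequality, as all these masses exceed $m^{-1/2}$. The second follows from $me^{-Z}=o(1/m)$. Each cell's count is binomial with mean in $[1,2)$, which gives the third. It also shows that the last two counts have expectation $\Omega(m)$, and they concentrate by bounded differences.

Fix such a sample. On each block, the empirical measure satisfies the noise condition of Lemma 2.2 with a constant $\chi$. So Lemma 3.1 applies to each block at all times.

### C.2 Basic Properties of the Main Block

Until Section C.5, consider the run on the main block alone. A *state* is an iterate $f$, and $g$ is its largest edge. The phrase "$h_j$ is selected" refers to $\pm rh_j$.

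Write the contribution of pair $j$ to $f$ as
$$\Lambda_jh_j+(\Lambda_j-16D_j)h'_j,$$
so that $f=16\sum D_j\xi_j$ on the noise points, the sum being over all pairs. Let $e_j$ and $e'_j$ be the edges of $h_j$ and $h'_j$, and let $s_j=e_j+e'_j$. Put
$$R(x)=\hat\pi(x)\big(\hat p(x)-\sigma(f(x))\big),$$
so that the edge of any $h$ is $\sum_xh(x)R(x)$. On the ladder, write
$$z_k=f(v_k),\qquad u_k=\sigma(-z_k),\qquad \hat q_k=\hat\pi(v_k),\qquad U=\sum_k\hat q_ku_k.$$

**Risk.** Up to an additive constant, the empirical risk of the block is
$$V(f)=\sum_x\hat\pi(x)\,\mathrm{KL}\big(\hat p(x)\,\|\,\sigma(f(x))\big).$$
Here $V(f^*)=\widetilde O(1/m)$ and $V(0)=O(m^{-\epsilon})$. The function $V$ never increases along the run. Lemma 3.1 and Pinsker's inequality give
$$V(f)=\widetilde O(g^a+1/m),\qquad |\hat p(x)-\sigma(f(x))|\le\sqrt{V(f)/\hat\pi(x)}.\tag{C.1}$$
On the set $\{V\le V(0)\}$, the second inequality gives $f=\widetilde O(m^{-\epsilon/2})$ on the noise points, and hence $\|D\|_1=o(1)$. Therefore, whenever $\Lambda_\star=0$,
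$$z_j=2(\beta+\Theta_j)\Lambda_j-2\theta\sum_{i=j-W}^{j-1}\Lambda_i+\kappa\Lambda_{j+1}-\Lambda_0+o(1),\tag{C.2}$$
where the $\kappa$ term is absent for $j=K$.

**Effect of a step.** On the same set, $\sigma'(f)=1/4-o(1)$ on the noise points. Away from those points, the pairs are supported on mass $o(1)$. So the Hessian has entries $1/16+o(1)$ at $(h_j,h_j)$ and $(h'_j,h'_j)$, and $-1/16+o(1)$ at $(h_j,h'_j)$. Its entries between a member of pair $j$ and any weak learner outside that pair are $o(1)$.

By the first part of Lemma 2.3, a step along $h_j$ has the following effects:

- it adds $(16\nu+o(1))e_j$ to $\Lambda_j$;
- it adds $(\nu+o(1))e_j$ to both $D_j$ and $e'_j$;
- it subtracts $(\nu+o(1))e_j$ from $e_j$;
- it changes every other edge by $o(g)$.

A step along $h'_j$ leaves $\Lambda_j$ fixed and subtracts $(\nu+o(1))e'_j$ from $D_j$.

**Lemma C.1.** *Every pair has $|s_j|\le3g$. If $h_j$ is selected with sign $\varsigma$, then $\varsigma s_j\ge\rho g$.*

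*Proof.* It always holds that $|e_j|\le g/r$ and $|e'_j|\le g$. Upon selection, $\varsigma e_j=g/r$, so $\varsigma s_j\ge(1/r-1)g\ge\rho g$. ∎

The noise points cancel exactly in $s_j$. In particular, $s_{\tilde k}=(\omega_k/\kappa)R(w_k)$, so Lemma C.1 gives $|\omega_kR(w_k)|\le3\kappa g$. Thus each ladder pair satisfies
$$s_j=2(\beta+\Theta_j)\hat q_ju_j-2\theta\sum_{i=j+1}^{j+W}\hat q_iu_i+\kappa\hat q_{j-1}u_{j-1}\pm3\kappa g,\tag{C.3}$$
where the third term is absent for $j=1$, and the last denotes an error of at most that size.

Likewise, $s_0=R(v_0)/Z-U$ and $s_\star=\kappa(R(v_0)/Z+U)$, so $s_\star=\kappa(s_0+2U)$. By Lemma C.1,
$$h_\star\text{ is not selected at any state with }U=O(g).\tag{C.4}$$

**Lemma C.2.** *If $U=O(g)$ and $g\ge q_K/4$, then each ladder pair satisfies*
$$\begin{aligned}e_j&=(1+\Theta_j)q_ju_j-\theta\sum_{i=j+1}^{j+W}q_iu_i-D_j+o(g),\\ e'_j&=(1-\nu+\Theta_j)q_ju_j-\theta\sum_{i=j+1}^{j+W}q_iu_i+D_j+o(g).\end{aligned}\tag{C.5}$$

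*Proof.* On the noise points, $\sigma(f)=1/2+(f/4)(1+\widetilde O(m^{-\epsilon}))$. By orthogonality, for every pair, these points contribute
$$D_j+o(\|D\|_\infty)+\widetilde O(m^{-1/2})$$
to $e'_j$, and the negative of this to $e_j$. The remaining contribution to $e'_j$ is at most $2U$ in absolute value. Since $|e'_j|\le g$ and $\widetilde O(m^{-1/2})=o(g)$, it follows that $\|D\|_\infty=O(g)$.

The probe and the value $\kappa$ on $v_{j-1}$ contribute $O(\kappa g)$ to $e_j$. Replacing $\hat q$ by $q$ costs $o(U)$. ∎

**Lemma C.3.** *For all $k$, $\bar\Lambda_k\ge Z/4$ and $\bar\Lambda_k\ge m^{-13\epsilon}q_k^{a-1}$. For $k<K$, $\bar\Lambda_{k+1}\ge\theta\bar\Lambda_k/2$.*

*Proof.* The first and last claims follow from (4.1) and $\beta+\Theta_k\le2$.

Put $\gamma=1/(1+\beta)-\epsilon\ge1/4$. As $d\downarrow0$,
$$\theta\sum_{i=1}^W\tau^{\gamma i}\longrightarrow\frac{(1-\epsilon/2)\big(1-(\epsilon/2)^{4\gamma}\big)}\gamma\ge\frac{1-\epsilon}\gamma>1+\beta.$$
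So for small $d$, induction in (4.1) gives $\bar\Lambda_k\ge(q_1/q_k)^\gamma$. The cases $k\le W+1$ are covered by $\bar\Lambda_k\ge Z/4$. Finally, $\gamma=1-a-\epsilon$, $q_1=m^{-12\epsilon}$ and $q_k\ge1/m$. ∎

### C.3 The Ladder

A state is in *stage $k$* if $k$ is the largest ladder index for which $h_k$ has been selected, with $k=0$ if there is none. Put
$$g_{\min}=m^{-3\epsilon}q_{K-2}=\Theta(m^{-1/2-2\epsilon}).$$
A state is *early* if every preceding state had $g\ge g_{\min}$. Let $C_1=1+\ln(10/d)$.

**Lemma C.4.** *Every early state, in stage $k$, has the following properties.*

1. *$\Lambda_\star=0$, and $\Lambda_j=D_j=0$ for $k<j\le K$. If $k\ge1$, then $\Lambda_0=Z+o(1)$.*
2. *None of $\Lambda_1,\dots,\Lambda_{K-1}$ has ever decreased.*
3. *$\Lambda_j\le(1+1/Z)\bar\Lambda_j$ for $1\le j\le K-2$, and $\Lambda_j\ge(1-C_1/Z)\bar\Lambda_j$ for $1\le j<k$.*
4. *Each of $h_1,\dots,h_k$ was first selected in order, with $g\le2q_j$ at the first selection of $h_j$. If $k<K$, then $g\ge q_{k+1}/4$.*

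*Proof.* The proof is by induction over states. Call a state *intermediate* if the previous round selected some ladder $h_j$, and *regular* otherwise. In stages $k<K$, two more properties are carried along.

5. At an intermediate state, the partner $h'_j$ is selected, with positive sign.
6. At a regular state, $-5d\le D_j/q_j\le15d$ for every ladder index $j\ge k-1-W$.

*Step 1: finished and waiting points.* For $j\le k-2$, substitute item 3 into (C.2) and cancel using (4.1). By Lemma C.3,
$$z_j\ge\kappa\bar\Lambda_{j+1}/2-O(\bar\Lambda_j/Z)=\Omega(\kappa Z).$$
Hence
$$u_j\le m^{-2}\qquad(j\le k-2).\tag{C.6}$$
If $\Lambda_0=Z+o(1)$, then items 1 and 2 give
$$z_j\le-Z+o(1),\qquad u_j=1-o(1)\qquad(j>k).\tag{C.7}$$

*Step 2: the start.* Consider stage 0 with $g>10q_1$. Then $U=O(g)$, and (C.5) bounds all edges of ladder pairs by $2q_1+o(g)$. So no ladder pair is selected, and by (C.4) neither is $h_\star$.

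Once $g\le10q_1$, (C.1) gives $V=\widetilde O(m^{-4\epsilon})$ from then on. Applying (C.1) at $v_0$, where $f=\Lambda_0/Z$, shows that $\Lambda_0=Z+o(1)$ for as long as $\Lambda_\star=0$. The remaining steps may therefore assume (C.7), including when $k=0$.

*Step 3: later pairs, for $k<K$.* By (C.3), (C.7) and $2\beta\ge1$,
$$3g\ge s_{k+1}\ge(1-o(1))q_{k+1}-3\kappa g.$$
So $g\ge q_{k+1}/4$. By (C.6), $U=O(q_{k+1})=O(g)$. Thus (C.4) and (C.5) apply.

For $j>k$, (C.5) reads
$$e_j=q_j+o(g),\qquad e'_j=(1-\nu)q_j+o(g).$$
Consequently,
$$g\ge(r-o(1))q_{k+1}=(r\tau^2-o(1))q_{k-1}.\tag{C.8}$$
Since $1-\nu<r$ and $\tau<1$, the only weak learner among these pairs that can be selected is $h_{k+1}$. If it is selected, the sign is positive and $g\le2q_{k+1}$.

*Step 4: earlier pairs, for $k<K$.* If $j<k-1-W$, then (C.3) and (C.6) give $s_j=o(g)$. By Lemma C.1, $h_j$ is not selected. Selecting $h'_j$ affects only $D_j$, on which no condition is imposed.

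Now let the state be regular, and let $k-1-W\le j\le k$. By (C.6) and item 6, the last three terms in either line of (C.5) have total absolute value at most
$$\theta\sum_{i\ge k-1}q_i+15dq_j+o(g)\le\big(1-\epsilon/2+15d\tau^{-W}\big)q_{k-1}+o(g).$$
For small $d$, this is less than $g$, by (C.8) and $r\ge1-\epsilon/4$.

The first terms in (C.5) are nonnegative, and are $o(g)$ when $j\le k-2$. So pairs with $k-1-W\le j\le k-2$ are not selected, and pairs $k-1$ and $k$ are not selected with negative sign.

*Step 5: active pairs, for $k<K$.* Suppose a member of ladder pair $j\in\{k-1,k,k+1\}$ is selected at a regular state. By (C.5), $g=O(q_j)$. Put $\bar u=1-u_j$ and $\bar D=D_j/q_j$. By (C.7), the equations (C.5) become
$$\begin{aligned}e_j/q_j&=1-(1+\Theta_j)\bar u-\bar D\pm2d,\\ e'_j/q_j&=1-\nu-(1-\nu+\Theta_j)\bar u+\bar D\pm2d.\end{aligned}\tag{C.9}$$
Apart from $o(1)$ terms, the errors come only from $v_k$ when $j=k-1$. For $j\ge k$, they are $o(1)$.

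The second line is at most $1-\nu+17d$. For small $d$, this is less than $r\tau^2$, so (C.8) rules out $h'_j$. The selected weak learner is therefore $h_j$.

Its selection requires $e_j\ge e_{k+1}\ge(\tau^2-o(1))q_j$. This gives $(1+\Theta_j)\bar u+\bar D\le5d$, and item 6 then yields
$$\bar u\le10d.\tag{C.10}$$

Thus $e_j/q_j$ and $e'_j/q_j$ are within $40d$ of $1$ and $1-\nu$ respectively, and $g\le(r+40d)q_j$. After the step, the edge of $h'_j$ is
$$e'_j+\nu e_j+o(q_j)\ge(1-81d)q_j.$$
Every other weak learner in $\mathcal H$ then has absolute edge at most $(r+41d)q_j$. For $d<\rho/122$, the partner $h'_j$ is selected next, which is item 5.

After both steps, the new value of $\bar D$ is
$$\begin{aligned}\bar D^+&=\bar D+\nu\frac{e_j}{q_j}-\nu\frac{e'_j+\nu e_j}{q_j}+o(1)\\&=(1-\nu)^2\bar D+\nu\big(\nu\Theta_j\bar u\pm5d\big),\end{aligned}\tag{C.11}$$
where the error is again $o(1)$ for $j\ge k$. Since $(1-\nu)^2+\nu\le1$ and $0\le\bar u\le10d$, this map preserves $[-5d,15d]$. This proves item 6.

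*Step 6: sizes of the coefficients, for $k<K$.* By (C.10), $h_j$ is selected only when $z_j<0$, and the step has size $o(1)$. For $j\le K-2$, (C.2) shows that after the step,
$$2(\beta+\Theta_j)\Lambda_j\le Z+1+2\theta\sum_{i=j-W}^{j-1}\Lambda_i.$$
Comparison with (4.1) gives the upper bound in item 3.

For the lower bound, suppose $k\ge1$ and $h_{k+1}$ is selected. The claim is that $1-u_k\ge d/10$ at some state of stage $k$. If not, then (C.11), with its $o(1)$ error, keeps $D_k/q_k\le d/9$ at all regular states of that stage. The first line of (C.9), again with $o(1)$ error, then gives $e_k\ge(1-d/2)q_k$. This exceeds $e_{k+1}=(1-d+o(1))q_k$, which contradicts the selection of $h_{k+1}$.

At the state provided by the claim, $z_k\ge\ln(d/10)$ and $\Lambda_{k+1}=0$. So (C.2) gives
$$2(\beta+\Theta_k)\Lambda_k\ge Z-C_1+2\theta\sum_{i=k-W}^{k-1}\Lambda_i.$$
By (4.1) and the lower bounds already known for $i<k$, it follows that $\Lambda_k\ge(1-C_1/Z)\bar\Lambda_k$. Item 2 preserves this bound afterwards.

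*Step 7: stage $K$.* Suppose $g\ge g_{\min}$. Apply Lemma C.1 and (C.3), first with $j=K$ and then with $j=K-1$. This gives
$$\hat q_Ku_K\le4g,\qquad \hat q_{K-1}u_{K-1}\le4g.$$
By (C.6), $U\le9g$, so $h_\star$ is not selected.

Moreover, (C.3) gives $|s_j|\le18\theta g+o(g)$ for $j\le K-2$, and $s_{K-1}\ge-8\theta g-o(g)$. For $18\theta<\rho$, Lemma C.1 shows that $\Lambda_1,\dots,\Lambda_{K-2}$ remain fixed and $\Lambda_{K-1}$ does not decrease. Items 1–4 therefore persist. ∎

### C.4 The Probes

**Lemma C.5.** *At every early state, the main block contributes at least $m^{-a/4-21\epsilon}$ to $\mathcal E_{01}$.*

*Proof.* A point with $f^*>0$ and $f\le0$ contributes at least $\pi\tanh(f^*/2)/2$.

In stage 0, $f(v_0)=\Lambda_0/Z$ and $f(v_2)=-\Lambda_0$, so one of these is nonpositive. In stage 1, $f(v_2)<0$ by (C.7). In both cases, the contribution is $\Omega(m^{-12\epsilon})$.

For the other stages, let $\iota=f(w_0)$ be the coefficient of the intercept. Then
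$$f(w_i)=\iota-\omega_i\Lambda_i+(\omega_i/\kappa)\Lambda_{\tilde i}.$$
Since $b\le q_i^{a/2}$, applying (C.1) at the anchor gives
$$|\iota|=\widetilde O\big(q_i^{a/2}+\sqrt V\big)=\widetilde O\big(\max\{g,q_i\}^{a/2}\big).\tag{C.12}$$

The first claim is that $h_{\tilde i}$ is not selected as long as all states have $g\ge m^{-3\epsilon}q_i$. Such states are early. While $\Lambda_{\tilde i}=0$, item 3 of Lemma C.4 and (C.12) give
$$|f(w_i)|=\widetilde O\big(m^\epsilon\max\{g,q_i\}^{a/2}\big).$$
Also, $|\hat p(w_i)-1/2|=O(b)$. By Lemma C.3, $\omega_i\le m^{14\epsilon}q_i^{1-a/2}$. Therefore
$$|s_{\tilde i}|=\frac{\omega_i}\kappa|R(w_i)|=\widetilde O\big(m^{14\epsilon-20\epsilon+\epsilon}\max\{g,q_i\}\big)=\widetilde O(m^{-2\epsilon}g).$$
Lemma C.1 proves the claim.

Now take an early state in stage $k\ge2$, and put $i=\min\{k-1,K-2\}$. All preceding states had $g\ge m^{-3\epsilon}q_i$. This follows from item 4 of Lemma C.4 if $k<K$, and from the definition of $g_{\min}$ if $k=K$. Hence $\Lambda_{\tilde i}=0$.

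The weak learner $h_i$ was first selected with $g\le2q_i$, and $V$ never increases. So $V=\widetilde O(q_i^a)$, and (C.12) gives $|\iota|=\widetilde O(q_i^{a/2})$. By item 3,
$$f(w_i)\le\widetilde O(q_i^{a/2})-(1-o(1))m^\epsilon q_i^{a/2}<0.$$
This probe contributes $\Omega(m^{-20\epsilon}b)$. ∎

### C.5 The Cells

**Lemma C.6.** *Once the largest edge in the cell block is at most $g_{\min}$, that block contributes $\Omega(1/\ln m)$ to $\mathcal E_{01}$ at all later times.*

*Proof.* Let $L$ be the empirical risk of the block, and let $L_+$ be its infimum over nonnegative functions.

Define $\bar f=-1$ on each cell that contains exactly one example, with a negative label. On every other cell, let $\bar f$ minimize the cell's loss over $[0,\ln m]$. The truncation at $\ln m$ costs at most $1/m$ in total. Each cell of the first kind gains $(\ln2-\ln(1+e^{-1}))/m$. Therefore
$$L(\bar f)\le L_+-\Omega(1).$$

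By Parseval's identity and Cauchy–Schwarz, $\bar f$ has a weighting of $l^1$ norm at most $\sqrt N\ln m$. Since $g_{\min}\sqrt N\ln m=o(1)$, Lemma 3.1 gives
$$L(f)\le L(\bar f)+o(1)\le L_+-\Omega(1)$$
at the stated time. By descent, this holds at all later times.

Suppose $f$ is negative on $n_-$ cells. Replacing $f$ by $\max\{f,0\}$ raises $L$ by at most $n_-(\ln m)/m$, so $n_-=\Omega(m/\ln m)$. Each of these cells has mass $1/(2N)$ and $f^*=1$. ∎

*Proof of Theorem 4.1.* Consider any iterate of the full run. If the state of its main block is early, Lemma C.5 applies.

Otherwise, some previous round selected a weak learner of the main block with edge below $g_{\min}$. That edge was the largest in all of $\pm\mathcal H$, so Lemma C.6 applies. Every point's contribution to $\mathcal E_{01}$ is nonnegative, and the theorem follows. ∎

*Proof of Theorem 1.1 and Corollary 4.2.* On $\mathcal P_m$, $B\delta=m^{-1/2+o(1)}$. Theorem 3.2 gives both upper bounds. Its failure event contributes $O(1/m)$, since $f_0=0$ has bounded excess risk.

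Theorem 4.1 holds for arbitrarily small $\epsilon$, which gives the lower bound for $\mathcal E_{01}$. By (2.1), it also gives the lower bound for $\mathcal E_{\log}$.

For the corollary, note that $a$ is strictly decreasing in $\nu$. Apply Theorem 4.1 at $\nu$ with $21\epsilon<(a(\nu')-a(\nu))/4$, and apply Theorem 3.2 at $\nu'$ to the same problem. ∎
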